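# On the Cost of Negated Variables for Simple Genetic Programming Evolving Conjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (1+1) GP with one mutation per iteration evolves the conjunction of $n$ variables from its complete truth table in expected time $O(n\log n)$. It is known to need exponential time once the negated variables join the terminal set. This work determines that time, for runs started from the empty tree. With function set $\{AND\}$ and no bloat control, the runtime divided by $\frac{12}{49\pi}16^n/n$ converges in distribution to the Mittag-Leffler law of index $1/2$. Its expectation is infinite for every $n\ge2$, even if only one negated variable is available. A suitable limit on the tree size lowers the typical runtime to order $\sqrt n\,4^n$, and no limit achieves a smaller order. Under strict selection, the probability of ever finding the optimum is $(2e)^{-n+O(\sqrt n)}$. Finally, with function set $\{AND,OR\}$ and subtree deletion, $o(2^n)$ iterations succeed with probability $o(1)$. This proves a conjecture of Doerr, Lissovoi and Oliveto in expectation and with probability $1-o(1)$, though not with overwhelming probability.

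**Keywords:** Genetic programming · Theory · Runtime analysis · Bloat

## 1 Introduction

Genetic programming (GP) searches for a program by varying syntax trees built from a function set $F$ and a terminal set $L$ [11]. A user rarely knows which components the program requires, so these sets usually contain superfluous elements. Runtime analysis can tell how much such elements cost.

The first runtime analyses of GP dealt with fitness functions defined by the structure of the tree [8]; see [13] for a survey. Mambrini and Oliveto [14] moved on to Boolean functions. They proved that the (1+1) GP and its strictly elitist variant, the (1+1) GP\*, evolve the conjunction $AND_n$ in expected time $O(n\log n)$ with minimal sets. They also found that negated terminals destroy this efficiency: a tree containing a variable and its negation errs on a single row of the truth table, so selection stops guiding the search. Their Theorem 2 bounds the probability of avoiding this trap by $4^{-n/3}$. It also asserts, with the proof omitted, that the (1+1) GP takes exponential time to escape.

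Lissovoi and Oliveto [12] proved an exponential lower bound by negative drift analysis. Doerr, Lissovoi and Oliveto [6, Sects. 1 and 3] conjectured that the problem remains hard with $F=\{AND,OR\}$ and subtree deletion, where large jumps obstruct drift arguments. The minimal sets have recently been analysed for Cartesian GP as well [3]. To our knowledge, the base of the exponential runtime with negations has not been determined, and the conjecture has remained open.

In this paper we show how far Theorem 2 of [14] can be strengthened. All results concern the complete truth table, one mutation per iteration and an initially empty tree. Unless stated otherwise, $L$ contains all $2n$ literals. For $F=\{AND\}$ and no size limit, we prove that the runtime $T$ of the (1+1) GP satisfies
$$\Pr\Big(T>\xi\cdot\frac{12}{49\pi}\cdot\frac{16^n}{n}\Big)\longrightarrow e^{\xi}\,\mathrm{erfc}(\sqrt \xi)\qquad\text{for every }\xi>0 .$$
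For comparison, drawing random literals until $n$ distinct ones have appeared yields the target once in $\binom{2n}{n}$ attempts. The GP system thus needs about the *square* of the number of attempts of blind guessing. Simple evolutionary algorithms on Needle, the usual model of a plateau, need only order $2^n$ steps [10].

The squaring is caused by bloat. On the plateau the tree size essentially performs an unbiased random walk, and the optimum is realistically reachable only at sizes near $2n\ln2$. In $t$ iterations the walk visits each such size about $\sqrt t$ times. A linear size limit removes the squaring, and we give the limit law for that case too.

Random walks caused by neutral insertions and deletions already appear in [5,8]. Our main proof instead treats the plateau as a reversible network, following the potential-theoretic approach to metastability [2] and the path method of [4]. Our proof for $F=\{AND,OR\}$ ends with the random-target argument used for Needle in black-box complexity [7].

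Section 2 defines the algorithms. Section 3 treats $F=\{AND\}$: it gives the limit laws, the infinite expectation, and the exact base $2e$ that replaces $4^{1/3}$ for strict selection. Section 4 proves the lower bound for $F=\{AND,OR\}$. Open questions are collected in the Conclusions.

## 2 Preliminaries

Programs are binary trees with inner nodes labelled from $F$ and leaves labelled from $L=\{X_1,\dots,X_n,\overline{X_1},\dots,\overline{X_n}\}$. The literals $X_i$ are *positive* and the others *negative*. The *size* of a tree is its number of leaves. The mutation operator HVL-Prime performs one of the following operations, each with probability $1/3$. All choices are uniform.

- **INS** chooses a node $v$, a function and a literal. It puts a node with that function in the place of $v$. The children of the new node are $v$ and a new leaf with that literal, in random order.
- **DEL** chooses a leaf, removes it, and replaces its parent by its sibling.
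- **SUB** chooses a leaf and relabels it with a random literal.

DEL and SUB leave the empty tree unchanged, while INS turns it into a single leaf. A deletion that chooses the root has no effect.

**Algorithm 1.** (1+1) GP with size limit $\ell$
```
1: h := empty tree
2: repeat forever
3:     h' := HVL-Prime(h)
4:     if size(h') ≤ ℓ and f(h') ≤ f(h) then h := h'
```

We allow any $\ell=\ell(n)$ with $n\le\ell\le\infty$. The algorithm of [14] has $\ell=\infty$, and later papers call it RLS-GP. The (1+1) GP\* has $\ell=\infty$ and requires $f(h')<f(h)$.

The fitness $f(h)$ is the number of inputs on which $h$ differs from $AND_n=X_1\wedge\dots\wedge X_n$. The empty tree has fitness $2^n+1$. If $S(h)$ denotes the set of inputs satisfying a non-empty tree $h$, then
$$f(h)=|S(h)|+1-2\,h(1,\dots,1). \tag{1}$$
The runtime $T$ is the number of iterations until $f(h)=0$. Asymptotic statements refer to $n\to\infty$, and their proofs assume that $n$ is large.

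## 3 Analysis for $F=\{AND\}$

With this function set only the multiset of leaf labels matters. We therefore identify a tree with its multiset $x$ and write $|x|$ for its size. Three classes are relevant:

- $\mathcal A$, the optimal trees, contain all positive literals and no negative one;
- $\mathcal N$ consists of the trees with exactly $n-1$ distinct positive literals and no negative one;
- $\mathcal C$, the *contradictions*, contain some variable together with its negation.

By (1), the trees of fitness 1 form the *plateau* $\mathcal P=\mathcal C\cup\mathcal N$. Throughout the section,
$$B=\binom{2n}{n}\sim\frac{4^n}{\sqrt{\pi n}},\qquad J=\lceil n^{2/3}\rceil,\qquad M=\lfloor1.39n\rfloor .$$

### 3.1 Analysis of the Plateau

Lemma 1 shows that mutation is reversible. Lemma 2 computes the flow between the plateau and the optimum, and Lemma 3 shows where the plateau is entered.

Let $W_1,W_2,\dots$ be independent uniform literals and let $Z_m$ be the multiset of the first $m$. Let $Z_m'$ be obtained from $Z_m$ by replacing $W_m$ with an independent uniform literal. Define the weight $\rho(x)=\Pr(Z_{|x|}=x)$, so that the trees of each size have total weight 1. Let $Q(x,y)$ be the probability that HVL-Prime turns $x$ into $y$, and put $c(x,y)=\rho(x)Q(x,y)$.

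**Lemma 1.** *Let $|x|=m\ge1$. If $|y|=m+1$, then $c(x,y)=c(y,x)=\frac13\Pr(Z_m=x,Z_{m+1}=y)$. If $|y|=m$ and $y\ne x$, then $c(x,y)=c(y,x)=\frac13\Pr(Z_m=x,Z'_m=y)$.*

*Proof.* The $W_i$ are exchangeable. Hence deleting or relabelling a uniformly chosen one gives the same joint law of multisets as deleting or relabelling the last one. Moreover, $(Z_m,Z_m')$ has the same law as $(Z'_m,Z_m)$. □

Define
$$\kappa=\sum_{x\in\mathcal P,\;y\in\mathcal A}c(x,y),\qquad \mu(x)=\frac{\rho(x)Q(x,\mathcal A)}{\kappa}\quad(x\in\mathcal P).$$

**Lemma 2.** *For $n\ge3$ we have $\rho(\mathcal A)=2/B$, $\rho(\mathcal N)=2n/B$ and $\kappa=\big(\frac76-\frac1{3n}\big)/B$. The probability distribution $\mu$ gives mass $o(1)$ to trees of size above $M$.*

*Proof.* Let $\sigma_j$ be the index at which the $j$-th distinct literal appears in $W_1,W_2,\dots$. The order of first appearances is a uniform permutation of $L$, independent of the $\sigma_j$. The gaps $\sigma_{j+1}-\sigma_j$ are independent and geometric with means $2n/(2n-j)$.

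We have $Z_m\in\mathcal A$ exactly when the permutation starts with $n$ positive literals and $\sigma_n\le m<\sigma_{n+1}$. Summing over $m$ gives $\rho(\mathcal A)=2/B$. Likewise, $\rho(\mathcal N)=\frac{n+1}{B}\cdot\frac{2n}{n+1}$.

Four kinds of pairs $(x,y)$ contribute to $\kappa$. For substitutions, write $x=z+l$ and $y=z+l'$, where $z$ is the untouched part.

1. The tree $x$ is $y$ plus a negative literal. This contributes $\frac13\cdot\frac2B\cdot\frac12=\frac1{3B}$.
2. The tree $x$ is in $\mathcal N$ and $y$ is $x$ plus the missing positive literal. This contributes $\frac13\cdot\frac{2n}B\cdot\frac1{2n}=\frac1{3B}$.
3. We have $z\in\mathcal A$, with $l$ negative and $l'$ positive. This contributes $\frac13\cdot\frac2B\cdot\frac14=\frac1{6B}$.
4. We have $z\in\mathcal N$, $l'$ is the missing positive literal, and $l$ is a literal of another variable. This contributes $\frac1{3B}(1-\frac1n)$.

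The sum is the stated value of $\kappa$. Finally, $\sigma_{n+1}$ has mean $2n\ln2+O(1)$ and variance $O(n)$, and $2\ln 2<1.39$. By Lemma 1 and the inequalities of Cauchy–Schwarz and Chebyshev,
$$\kappa\,\mu(|x|>M)\le\rho(\{y\in\mathcal A:|y|\ge M\})\le\tfrac1B\, E\big[(\sigma_{n+1}-\sigma_n)\mathbf 1_{\sigma_{n+1}>M}\big]=o(1/B).\qquad\square$$

**Lemma 3.** *With probability $1-o(1)$ the (1+1) GP reaches $\mathcal C$ within $J$ iterations. Also, $\tau=\min\{m:Z_m\in\mathcal C\}$ is at most $J$ with probability $1-o(1)$.*

*Proof.* A non-empty tree outside $\mathcal C$ with $v\le J$ distinct variables has fitness $2^{n-v}\pm1$. Until $\mathcal C$ is reached, $v$ therefore never decreases, and each iteration increases it with probability at least $(1-J/n)/3\ge1/4$. By a Chernoff bound, with probability $1-o(1)$ either $\mathcal C$ is reached or $v\ge J/10$ after $\lfloor J/2\rfloor$ iterations.

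Each further iteration then inserts the complement of a present literal with probability at least $J/(60n)$, and this offspring is accepted. The remaining iterations all fail to do so with probability at most $e^{-J^2/(120n)}=o(1)$. The same estimates apply to $(Z_m)$, where every step is an insertion. □

### 3.2 Analysis for the (1+1) GP

We compute the Laplace transform of $T$. Lemma 4 shows that it is nearly the same from the entrance of the plateau as from a typical neighbour of the optimum, and Lemma 5 determines this common value. Theorems 1 and 2 follow from it. Theorem 3 deals with the expectation.

A subscript $\ell$ restricts a class to sizes at most $\ell$. Fix $\lambda=\lambda(n)>0$. Let $u(x)=E_x[(1+\lambda)^{-T}]$ for the algorithm started in $x$, and put $u_0=u(\{X_1,\overline{X_1}\})$. Then $u=1$ on $\mathcal A_\ell$, and conditioning on the first iteration gives
$$\lambda\rho(x)u(x)=\sum_{y\in\mathcal P_\ell\cup\mathcal A_\ell}c(x,y)\big(u(y)-u(x)\big)\qquad(x\in\mathcal P_\ell).\tag{2}$$

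**Lemma 4.** *The following hold uniformly in $\lambda$ and $\ell\ge n$.*

*(a) $|u(x)-u_0|=o(1)$ uniformly over all $x\in\mathcal C$ with $|x|\le J+1$.*

*(b) If $\ell\ge1.4n$, then $\sum_{x\in\mathcal P,\,|x|\le M}\mu(x)\,|u(x)-u_0|=o(1)$.*

*Proof.* Let $g(x,y)=(u(x)-u(y))^2$ if $x,y\in\mathcal P_\ell$, and $g(x,y)=0$ otherwise. An iteration removes at most one negative leaf. Hence $\sum_{x\in\mathcal P_\ell}\rho(x)u(x)\le\sum_m\big(\frac12+\frac1{2(1+\lambda)}\big)^m<\infty$. We may thus multiply (2) by $u(x)$, sum over $x$ and use the symmetry of $c$. This yields
$$\tfrac12\sum_{x,y}c(x,y)g(x,y)\le\sum_{x\in\mathcal P_\ell,\;y\in\mathcal A_\ell}c(x,y)\,u(x)(1-u(x))\le\kappa/4 .$$
By Lemma 1,
$$\sum_mE\,g(Z_m,Z_{m+1})\le3\kappa\qquad\text{and}\qquad\sum_mE\,g(Z_m,Z'_m)\le3\kappa.\tag{3}$$

(a) Insert $X_1$ and $\overline{X_1}$ into $x$ and then delete the original leaves. This path stays in $\mathcal C_\ell$ and has at most $J+3$ steps, each with $c\ge(2n)^{-J-3}/3$. Therefore $|u(x)-u_0|\le(J+3)\sqrt{3\kappa(2n)^{J+3}}=2^{-n+o(n)}$.

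(b) A tree $x$ with $\mu(x)>0$ has at least $n-1$ distinct positive literals and at most one negative leaf. It also satisfies $Q(x,\mathcal A)\le1/n$. Indeed, if it has a negative leaf, then the mutation must choose this leaf among at least $n$. Otherwise the mutation must draw the missing literal.

Draw $x$ from $\mu$ and list its leaves in uniformly random order as a word $w_1\dots w_m$. Every word of length $m$ then has probability at most
$$(2n)^{-m}/(n\kappa),\tag{4}$$
and words with two or more negative letters have probability 0. Independently, draw a uniform negative literal $w_0$ and uniform literals $v_1,\dots,v_J$. Transform $x$ in three stages:

1. Insert $w_0$.
2. For $j=1,\dots,J$, replace $w_j$ by $v_j$.
3. Delete $w_m,w_{m-1},\dots,w_{J+1}$ in this order.

Let $G$ be the event that $m\le M$, that the complement of $w_0$ occurs among $w_{J+1},\dots,w_m$, and that $\{v_1,\dots,v_J\}\in\mathcal C$. The second condition fails with probability at most $(J+1)/n$, so $\Pr(G)=1-o(1)$ by Lemmas 2 and 3. On $G$ the whole path lies in $\mathcal P_\ell$, and it ends in a tree $x^*$ covered by (a).

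We bound the expectation of $g$ at each step by comparison with uniform words.

In Stage 1, by (4), each value of the word $w_0\dots w_m$ has probability at most $\frac2{n\kappa}(2n)^{-m-1}$. By (3), $E\,g\le6/n$.

Step $j$ of Stage 2 is determined by the word $w_0v_1\dots v_jw_j\dots w_m$, of length $m+2$. The omitted prefix $w_1\dots w_{j-1}$ has at most one negative letter, which leaves $jn^{j-1}$ possibilities. Each value of the word thus has probability at most
$$jn^{j-1}\cdot\frac{(2n)^{-m}}{n\kappa}\cdot\frac1n\cdot(2n)^{-j}=\frac{4j2^{-j}}{n\kappa}(2n)^{-m-2}.$$
For a uniform word of this length, the trees before and after the step have the law of $(Z_{m+1},Z'_{m+1})$. Hence $E\,g\le12j2^{-j}/n$.

For fixed $i$, consider the word just before the $i$-th deletion of Stage 3. Its length $m'$ determines $m$. We sum (4) over $w_1\dots w_J$, which has at most one negative letter, and over the $i-1$ deleted letters. This shows that each value of the word has probability at most $\frac{2(J+1)2^{-J}}{n\kappa}(2n)^{-m'}$. Hence $E\,g\le6(J+1)2^{-J}/n$, where $g$ counts as 0 if the step does not exist.

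On $G$ there are at most $M$ deletions. Applying Cauchy–Schwarz to each step gives
$$E\big[|u(x)-u(x^*)|\mathbf 1_G\big]\le\sqrt{6/n}+\sum_{j\ge1}\sqrt{12j2^{-j}/n}+M\sqrt{6(J+1)2^{-J}/n}=o(1).$$
Since $0\le u\le1$, the claim follows from (a). □

**Lemma 5.** *Let $\lambda=o(n^{-2})$ and $\gamma=\sqrt{3\lambda}\,\tanh(\ell\sqrt{3\lambda})$, where $\tanh\infty=1$. If $\ell\ge1.4n$, then*
$$E[(1+\lambda)^{-T}]=\frac{3\kappa}{3\kappa+\gamma}+o(1).$$
*For every $\ell\ge n$, $E[(1+\lambda)^{-T}]\le(3+o(1))\kappa/\gamma+o(1)$.*

*Proof.* By Lemma 3, Lemma 4(a) and $\lambda J=o(1)$, the expectation equals $u_0+o(1)$. To find $u_0$, we compare (2) with the corresponding equation for the tree size alone.

Define $\theta>0$ by $\frac23(\cosh\theta-1)=\lambda$, so that $\theta\sim\sqrt{3\lambda}$. Let
$$\varphi(m)=\frac{\cosh(\theta(\ell+\frac12-m))}{\cosh(\theta(\ell+\frac12))},$$
or $\varphi(m)=e^{-\theta m}$ if $\ell=\infty$. Then $\varphi(m+1)+\varphi(m-1)-2\varphi(m)=3\lambda\varphi(m)$, and $\varphi(\ell+1)=\varphi(\ell)$ for finite $\ell$. Writing $\varphi(x)$ for $\varphi(|x|)$, we obtain
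$$\lambda\rho(x)\varphi(x)=\sum_{|y|\le\ell}c(x,y)\big(\varphi(y)-\varphi(x)\big)\qquad(x\in\mathcal P_\ell).\tag{5}$$

For $1\le m\le\ell$, the differences $\delta_m=\varphi(m-1)-\varphi(m)$ are proportional to $\sinh(\theta(\ell+1-m))$, or to $e^{-\theta m}$ if $\ell=\infty$. They are positive and decreasing, with $\delta_1\sim\gamma$ and $\delta_J/\delta_1\ge1-\theta J-J/\ell=1-o(1)$. Also $1\ge\varphi(m)\ge1-M\delta_1=1-o(1)$ for $m\le\min(M,\ell)$.

Multiply (2) by $\varphi(x)$ and (5) by $u(x)$, subtract, and sum over $x\in\mathcal P_\ell$. The sums converge absolutely because $\sum_{m\le\ell}\varphi(m)<\infty$. The terms with $y\in\mathcal P_\ell$ cancel by antisymmetry, and we are left with
$$\sum_{x\in\mathcal P_\ell,\;y\in\mathcal A_\ell}c(x,y)\,\varphi(x)\big(1-u(x)\big)=\sum_{x\in\mathcal P_\ell,\;y\notin\mathcal P,\;|y|\le\ell}c(x,y)\,u(x)\big(\varphi(y)-\varphi(x)\big).\tag{6}$$

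The left side is at most $\kappa$. If $\ell\ge1.4n$, it equals $\kappa(1-u_0+o(1))$ by Lemmas 2 and 4(b).

On the right side, substitutions contribute nothing. Adding or removing pairs with $x\in\mathcal N$ or $y\in\mathcal N$ changes the sum by at most $2\delta_1\rho(\mathcal N)=o(\gamma)$. Since an insertion cannot leave $\mathcal C$, we may therefore sum over all deletions leading from $\mathcal C_\ell$ out of $\mathcal C$. By Lemmas 1, 3 and 4(a), the right side equals
$$\tfrac13E\big[u(Z_\tau)\,\delta_\tau\mathbf 1_{\tau\le\ell}\big]+o(\gamma)=\tfrac\gamma3\big(u_0+o(1)\big).$$
Solving (6) for $u_0$ proves both statements. □

**Theorem 1.** *Consider the (1+1) GP without size limit on $AND_n$, with $F=\{AND\}$, all $2n$ literals and the complete truth table. Let $t_n=\frac{12}{49\pi}16^n/n$. Then for every $\xi>0$,*
$$\lim_{n\to\infty}\Pr(T>\xi\,t_n)=e^{\xi}\,\mathrm{erfc}(\sqrt\xi).$$

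*Proof.* By Lemma 2, $t_n\sim1/(3\kappa^2)$. Fix $s>0$ and take $\lambda=e^{s/t_n}-1$. Then $\gamma\sim3\kappa\sqrt s$, and Lemma 5 gives $E[e^{-sT/t_n}]\to1/(1+\sqrt s)$.

This limit is the Laplace transform of the Mittag-Leffler distribution of index $1/2$ [15]. By the continuity theorem [9, Sect. XIII.1], $T/t_n$ converges to that distribution. Its tail function has Laplace transform $\frac1s\big(1-\frac1{1+\sqrt s}\big)=\frac1{\sqrt s(1+\sqrt s)}$, which is the transform of $e^\xi\mathrm{erfc}(\sqrt\xi)$ [1, Sect. 29.3]. □

The next theorem shows what a size limit can achieve.

**Theorem 2.** *Consider the setting of Theorem 1 with a size limit $\ell$.*

*(a) If $1.4n\le\ell=o(4^n/\sqrt n)$, then $\Pr\big(T>\xi\cdot\frac{6\,\ell\,4^n}{7\sqrt{\pi n}}\big)\to e^{-\xi}$ for every $\xi>0$.*

*(b) For every $\ell\ge n$ and every $t=o(\sqrt n\,4^n)$, we have $\Pr(T\le t)=o(1)$.*

*Proof.* (a) The stated scale is asymptotic to $\ell/\kappa$. Fix $s>0$ and take $\lambda=e^{s\kappa/\ell}-1$. Then $\lambda\ell^2\to0$, so $\gamma\sim3\lambda\ell\sim3s\kappa$. Lemma 5 gives $E[e^{-s\kappa T/\ell}]\to1/(1+s)$, the transform of the exponential distribution.

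(b) We may assume $t\ge n^3$. For $\lambda=1/t$ we have $\gamma\ge(3-o(1))n/t$. By Markov's inequality and Lemma 5,
$$\Pr(T\le t)\le e\cdot E[(1+\lambda)^{-T}]=O(\kappa t/n)+o(1)=o(1).\qquad\square$$

The limit law in Theorem 1 has infinite mean. The same is true of $T$ itself, and one negated variable suffices.

**Theorem 3.** *Let $n\ge2$, let $F=\{AND\}$, and let $L$ consist of $X_1,\dots,X_n$ and at least one of their negations. Then the (1+1) GP without size limit has infinite expected runtime on $AND_n$ with the complete truth table.*

*Proof.* Define $Z_m$ and $\rho$ for this terminal set. With $q=1-1/|L|$ we have $\Pr(Z_m\notin\mathcal C)\le2q^m$. Choose $m_0\ge3$ such that $\sum_{m\ge m_0}6mq^m\le1/2$.

Fix an integer $R\ge2$. Start from $Z_{m_0}$, accept every mutation, and stop when the size reaches $m_0-1$ or $m_0-1+R$. The size moves up and down with probability $1/3$ each. By the gambler's ruin formulas, it exits at the top with probability $1/R$ and visits each intermediate size at most 3 times in expectation. From size $m$ it exits at the top with probability at most $m/R$.

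Given the sequence of operation types, the current tree has the law of $Z_m$, where $m$ is its size. So the probability of exiting at the top after visiting a tree outside $\mathcal C$ is at most $\sum_{m\ge m_0}3\cdot2q^m\cdot m/R\le1/(2R)$. With probability at least $1/(2R)$, the process therefore stays in $\mathcal C$ at times $0,\dots,R-2$. The (1+1) GP accepts all these moves. Summing over $R$,
$$\sum_{x\in\mathcal C,\;|x|=m_0}\rho(x)\,E_x[T]\ \ge\ \sum_{R\ge2}\frac1{2R}=\infty .$$
The sum on the left has finitely many terms, so $E_x[T]=\infty$ for some $x\in\mathcal C$. The algorithm reaches this $x$ before the optimum with positive probability, by inserting a complementary pair of $x$ and then its other leaves. □

### 3.3 Analysis for the (1+1) GP\*

Under strict selection the algorithm cannot move on the plateau. The relevant quantity is then the probability that it succeeds at all.

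**Theorem 4.** *On $AND_n$ with $F=\{AND\}$, all $2n$ literals and the complete truth table, the (1+1) GP\* satisfies $\Pr(T<\infty)=(2e)^{-n+O(\sqrt n)}$.*

*Proof.* Let the tree consist of $k$ literals of distinct variables, where $1\le k\le n-3$. By (1), exactly the following mutations are accepted.

- Inserting a literal of a new variable. Each sign has probability $(n-k)/(6n)$.
- Creating a contradiction by INS or SUB. This has probability $(2k-1)/(6n)$.
- If there is exactly one negative leaf, replacing it by a positive literal not carried by another leaf. This *repair* has probability $(n-k+1)/(6nk)$.

Conditional on acceptance, an insertion of a new variable with a given sign thus has probability at most $(n-k)/(2n-1)$, with equality if all leaves are positive. A repair has conditional probability at most $1/k$.

From a contradiction only an optimal offspring is accepted. So the run fails if it reaches a contradiction with at most $n-2$ leaves or with at least two negative leaves. It also fails from any tree on distinct variables with at least three negative leaves. From there, only insertions of new variables are accepted until a contradiction arises, and that contradiction keeps at least two negative leaves. A successful run must therefore reach $n-2$ leaves on distinct variables, at most two of them negative.

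Let $p_k=\prod_{j=1}^{k-1}\frac{n-j}{2n-1}$. Let $p_ka_k$, $p_kb_k$ and $p_kd_k$ be the probabilities of reaching $k$ leaves on distinct variables with 0, 1 and 2 negative leaves on arrival. Then $a_1=b_1=1/2$, $d_1=0$, and
$$a_k\le a_{k+1}\le a_k+\frac{b_k}k,\qquad b_{k+1}\le a_k+\frac{b_k}k+b_k,\qquad d_{k+1}\le d_k+b_k .$$
The quantity $\Phi_k=a_k+b_k/\sqrt k$ satisfies $\Phi_{k+1}\le(1+2/\sqrt k)\Phi_k$, so $\Phi_k\le e^{4\sqrt k}$. Hence $\Pr(T<\infty)\le p_{n-2}\,e^{O(\sqrt n)}$.

Conversely, two insertions complete a tree of $n-2$ distinct positive leaves, so $\Pr(T<\infty)\ge\frac12p_{n-2}(6n)^{-2}$. By Stirling's formula, $p_{n-2}=\frac{(n-1)!}{2(2n-1)^{n-3}}=(2e)^{-n+O(\log n)}$. □

## 4 Analysis for $F=\{AND,OR\}$

We now turn to the setting of the conjecture in [6]. *Subtree deletion* chooses a uniform node instead of a uniform leaf and removes the whole subtree rooted there. Everything below holds for both kinds of deletion and for every $\ell\ge n$. It also holds if, as in [6], every operation turns the empty tree into a leaf. We show that the algorithm reaches an unsatisfiable tree early (Lemma 8), at which point it has learnt almost nothing about the target (Theorem 5).

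### 4.1 Analysis of the Time to Reach an Unsatisfiable Tree

Put $K=(\ln n)^{1/4}$, $s_0=\lfloor\sqrt n/K\rfloor$ and $s_1=\lfloor K\sqrt n\rfloor$. We let every iteration draw a literal, which DEL ignores. An iteration is *fresh* if the variable of its literal has not been drawn before. It is *exceptional* in either of two cases:

- it draws a variable for the third time;
- it is not fresh and applies SUB to a leaf whose variable occurs twice in the tree.

During the first $s_1$ iterations at least two variables are unused, so all values $|S(h)|$ are multiples of 4. By (1), an offspring of a non-empty tree is then rejected if $|S|$ grows. It is accepted if $|S|$ shrinks or $S$ is unchanged.

**Lemma 6.** *With probability $1-o(1)$ the first $s_0$ iterations are fresh. Conditional on this event:*

*(a) all non-empty current trees in this period are conjunctions of literals of distinct variables, and with probability $1-o(1)$ the last one has at least $s_0/7$ leaves;*

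*(b) for $s\le s_0$, the tree after $s$ iterations has no negative leaf with probability at most $20(29/30)^s$.*

*Proof.* A repetition has probability at most $s_0^2/n=o(1)$. Conditioning on its absence leaves the signs and all other choices independent and uniform.

In a fresh iteration on such a conjunction, OR-insertions and effective deletions enlarge $S$ and are rejected. AND-insertions are accepted. A substitution is accepted unless it puts a negative leaf into a tree without one. So the size $k$ never decreases, and it grows with probability at least $1/6$ per iteration. A Chernoff bound gives (a).

Let $\nu$ be the number of negative leaves. Insertions contribute at most $-2^{-\nu}/24$ to the expected change of $2^{-\nu}$. Substitutions contribute 0 if $\nu=0$, and otherwise $\frac1{12}(3\nu/k-1)2^{-\nu}\le\frac162^{-k/3}$. After $s$ iterations,
$$E[2^{-k/3}]\le\big(1-(1-2^{-1/3})/6\big)^s\le(29/30)^s .$$
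Thus the value $V_s$ of $E[2^{-\nu}]$ after $s$ iterations satisfies $V_0=1$ and $V_{s+1}\le\frac{23}{24}V_s+\frac16(29/30)^s$. Induction gives $V_s\le20(29/30)^s$, which implies (b). □

After this period OR nodes can enter the tree, so we need a notion that does not depend on its shape. A leaf of a satisfiable tree $h$ is *forced* if its variable occurs in no other leaf and its literal is true on all of $S(h)$. The *forced nodes* are the forced leaves and their ancestors.

**Lemma 7.** *Consider one of the first $s_1$ iterations, with a satisfiable parent $h$ and drawn literal $z$. Assume that neither it nor an earlier iteration is exceptional.*

*(a) An AND-insertion at a forced node yields the function $h\wedge z$ and is accepted. If the iteration is fresh, the new leaf is forced. In a fresh iteration, an OR-insertion at a forced node is rejected.*

*(b) Suppose that a satisfiable offspring $h'$ is accepted. Then every forced leaf survives and stays forced, unless it is substituted or its variable is drawn. A forced leaf substituted in a fresh iteration is replaced by a forced leaf.*

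*Proof.* Replacing a forced leaf by the constant 0 makes the tree unsatisfiable. By monotonicity, the same holds for every forced node. This gives the claims on AND-insertions and the last claim of (b).

Consider a fresh OR-insertion at or above a forced leaf $y$. Take an input in $S(h)$, make $y$ false and make $z$ true. The resulting input satisfies $h'$ but not $h$. Hence $S(h')\supsetneq S(h)$, and $h'$ is rejected.

Now let $y$ be a forced leaf that is not substituted and whose variable is not drawn. Under INS and DEL, one of $S(h)$ and $S(h')$ contains the other, so acceptance implies $S(h')\subseteq S(h)$. The literal of $y$ is then true on the non-empty set $S(h')$. Its variable must therefore still occur, and $y$ is forced in $h'$.

It remains to treat SUB at a leaf $w\ne y$. Suppose that an input $I$ with $y$ false satisfies $h'$. If the complement of the literal of $w$ did not occur in $h$, then making that literal true in $I$ would satisfy $h$ with $y$ false, which is impossible. So the complement occurs at some leaf $w'$. As no iteration so far is exceptional, only $w$ and $w'$ carry this variable and the current iteration is fresh.

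For each assignment to the other variables, let $\psi(\alpha,\beta)$ be the output of $h$ when $w$ and $w'$ are given the values $\alpha$ and $\beta$. These two values are complementary in $h$ and independent in $h'$. So $2^{-n}(|S(h')|-|S(h)|)$ is the average, over all assignments, of
$$\tfrac14\big(\psi(1,1)+\psi(0,0)-\psi(1,0)-\psi(0,1)\big).$$
Since $\psi$ is monotone, this term is positive if $\psi=\alpha\wedge\beta$, negative if $\psi=\alpha\vee\beta$, and zero otherwise.

At $I$ we have $\psi(1,0)=\psi(0,1)=0$ because $y$ is false, and $\psi(1,1)=1$ because $h'$ is satisfied. Thus $\psi=\alpha\wedge\beta$ at $I$, and the lowest common ancestor of $w$ and $w'$ is an AND node. Then no assignment gives $\psi=\alpha\vee\beta$. It follows that $|S(h')|>|S(h)|$, contradicting acceptance. □

**Lemma 8.** *With probability $1-o(1)$ the current tree becomes unsatisfiable within $s_1$ iterations.*

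*Proof.* Let $k$ and $b$ be the numbers of forced and unforced leaves. By Lemma 6 we may assume that the first $s_0$ iterations are fresh and end with $k\ge s_0/7$ and $b=0$. We follow the run up to iteration $s_1$, and stop as soon as one of the following happens:

1. the tree becomes unsatisfiable;
2. the number of non-fresh iterations reaches $\ln n$;
3. an exceptional iteration occurs;
4. $b$ exceeds $s_0/8$.

By Lemma 7, a fresh iteration before the stop does not decrease $k$. It increases $b$ by at most 1, and only through an insertion at an unforced node. A non-fresh iteration decreases $k$ by at most 2 and increases $b$ by at most 2. In particular, $k\ge s_0/8$ until the stop. We first show that Reasons 2–4 each have probability $o(1)$.

The expected number of non-fresh iterations is at most $s_1^2/n\le\sqrt{\ln n}$, which settles Reason 2.

Before the stop, at most $\ln n$ variables have been drawn twice. So Reason 3 has probability at most
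$$s_1\Big(\frac{\ln n}n+\frac{s_1}n\cdot\frac{16\ln n}{s_0}\Big)=o(1).$$

At least $2k-1$ of the $2(k+b)-1$ nodes are forced. An insertion at an unforced node thus has probability at most $b/k\le8b/s_0$. Let $\beta_s$ be the sum of all increases of $b$ up to iteration $s$ or the stop, omitting an iteration that triggers one of Reasons 1–3. Then $E\beta_{s+1}\le(1+8/s_0)E\beta_s+2s_1/n$, and so
$$E\beta_{s_1}\le2K^2e^{8s_1/s_0}=n^{o(1)} .$$
Markov's inequality settles Reason 4.

Before the stop we have $b\le k$, so at least a third of the nodes are forced. Each iteration is therefore an AND-insertion at a forced node with probability at least $1/18$. By Lemma 7, it increases $k$ with probability at least $1/20$. The total decrease of $k$ is at most $2\ln n$. By a Chernoff bound, with probability $1-o(1)$ we have $k\ge s_1/50$ from iteration $\lfloor s_1/2\rfloor$ until the stop.

In each such iteration, the complement of a forced literal is AND-inserted at a forced node with probability at least $\frac1{18}\cdot\frac{s_1}{100n}$. This triggers Reason 1. So the probability of not stopping by iteration $s_1$ is at most $o(1)+e^{-\Omega(K^2)}=o(1)$. □

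### 4.2 Analysis of the Time to Reach the Optimum

**Theorem 5.** *Consider the (1+1) GP with $F=\{AND,OR\}$, all $2n$ literals, leaf or subtree deletion, and any size limit $n\le\ell\le\infty$. On $AND_n$ with the complete truth table, $\Pr(T\le t)=o(1)$ for every $t=o(2^n)$. In particular, $E[T]=\Omega(2^n)$. The same holds for the target $X_1\vee\dots\vee X_n$.*

*Proof.* Replace the target by the conjunction whose only satisfying input is a uniformly random $a\in\{0,1\}^n$. This merely renames the literals, so the law of $T$ is unchanged. The lemmas apply with "negative" meaning "false at $a$". Choose an integer $r\to\infty$ with $r\le\ln n$ and $2^rt=o(2^n)$.

We define a *shadow run* that uses the same source of random choices as the real run. In the first $r$ iterations it uses the true acceptance rule. Afterwards it ignores $a$: it accepts an offspring within the size limit exactly when the parent is empty or $|S(h')|\le|S(h)|$. Given the random choices, the shadow run depends on $a$ only through the at most $r$ variables drawn in the first $r$ iterations.

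Suppose that iteration $s>s_0$ of the shadow run has a non-empty parent $h$ and offspring $h'$. Put $R_s=S(h)\cup S(h')$ if $|S(h')|\le|S(h)|+2$, and $R_s=\emptyset$ otherwise. If the two runs agree before iteration $s$ and $a\notin R_s$, then by (1) they take the same decision and $h'$ is not optimal.

Let $R$ be the union of $R_s$ over those $s_0<s\le t$ whose parent $h$ meets one of two conditions:

- $S(h)=\emptyset$;
- $s\le s_1$ and $|S(h)|\le2^{n-s_0/7}$.

Since $|R_s|\le2|S(h)|+2$, we always have $|R|\le2s_12^{n-s_0/7}+2t$. The set $R$ is determined by the random choices and the revealed bits of $a$, while at least $n-r$ bits of $a$ remain uniform. Hence
$$\Pr(a\in R)\le2^{r-n}\big(2s_12^{n-s_0/7}+2t\big)=o(1).$$

With probability $1-o(1)$, the events of Lemmas 6(a) and 8 hold for the real run, and $a\notin R$. By Lemma 6(b) and $r\to\infty$, we may also assume that its trees after iterations $r,\dots,s_0$ all have a negative leaf.

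In iterations $r+1,\dots,s_0$, both rules then accept all AND-insertions and substitutions and reject all other changes. So the runs agree up to iteration $s_0$. For as long as they continue to agree, $|S(h)|$ does not increase. It is thus at most $2^{n-s_0/7}$, and it is 0 after iteration $s_1$. Therefore $R_s\subseteq R$ in the next iteration $s\le t$. By induction, the runs agree up to iteration $t$ and no optimal tree is created.

The bound on $E[T]$ follows from Markov's inequality. Finally, exchanging AND with OR and negating all leaves complements the computed function and preserves the mutation probabilities. It maps the disjunction to a conjunction of $n$ literals, which proves the last statement. □

## 5 Conclusions

We have determined what negated variables cost the simplest GP system when it evolves $AND_n$ from the complete truth table with $F=\{AND\}$. The runtime has order $16^n/n$, an explicit limit law and infinite mean. One factor of roughly $4^n$ reflects the rarity of optimal trees on the plateau. The other is due to unbiased fluctuations of the tree size, and a linear size limit removes it. Bloat control thus gives an exponential speed-up here, although the problem stays exponentially hard.

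Several questions remain open. For $F=\{AND,OR\}$, Theorem 5 bounds the success probability only by $o(1)$, whereas the introduction of [6] conjectures failure with overwhelming probability. We also have no matching upper bound for that function set. Finally, it would be interesting to extend Theorem 1 to several mutations per iteration, and to terminal sets containing only some of the negated variables.
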